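# Normalization at Depth: Optimal Trackers and the Critical Depth at Which Fixed Gains Stop Beating Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BN) rescales each layer using the current batch alone. In a single layer, a Kalman filter that remembers earlier batches is more accurate. In a deep network, however, each such tracker receives the errors of all those before it. We find the best trackers for the overall scale of a positively homogeneous network whose layers drift as independent random walks with step variance $q$ and are measured with batch noise $r$. First, at every depth, linear time-invariant filters stay as close to BN as any layer-local rules with the same gains, including nonlinear, adaptive and randomized rules. Second, with a small gain $\alpha$ on the current batch, the least mean-square departure from BN at infinite depth is asymptotic to $q\log^2(1/\alpha)/(2\pi^2\alpha)$. With no use of the current batch it diverges with the depth $L$ as $qL\log^2L/(2\pi^2\log\log L)$. Third, no fixed-gain tracker improves on BN's estimate of the population scale by more than the noise of a bounded number of layers. For slow drift we give the best error ratio in closed form. It reaches one at the sharp threshold $\log L=2\pi\sqrt{r/q}$. A rule that alternates exact BN steps with frozen statistics escapes this limit.

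## 1 Introduction

Batch normalization makes each example's output depend on the rest of its batch (Ioffe & Szegedy, 2015). Many methods weaken this dependence by normalizing with statistics accumulated over time (Ioffe, 2017; Chiley et al., 2019; Shen et al., 2020; Yan et al., 2020; Yong et al., 2020). Anonymous (2027) places BN at the gain-one corner of a family of such trackers. That paper models a layer's log-scale as a random walk observed in batch noise and sets the gain by Kalman filtering. It asks whether the per-batch computation is needed, what should determine the gain, and why well-founded trackers fail to improve on BN.

Its filtering analysis concerns one layer, and its treatment of depth assumes frozen weights and noiseless statistics. With drift, noise and depth together, the problem changes character. A tracker cannot distinguish its own layer's drift from an error left by an earlier tracker, so every correction also changes what later layers can learn. This is decentralized control with nonclassical information, where nonlinear rules can beat all linear ones even with two controllers and Gaussian noise (Witsenhausen, 1968).

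We solve this problem in the same drift-plus-noise model, in three steps.

(i) One inequality per layer describes exactly which departures from BN are achievable with given gains, and linear filters achieve them all (Theorem 2).

(ii) Optimizing over these inequalities shows how much of the current batch is needed. The departure can be bounded uniformly in depth with any positive gain and cannot be with gain zero. We find the sharp law in both cases (Theorem 5).

(iii) A Kalman filter aims at the population scale rather than at BN. For that objective, the advantage of the best fixed-gain tracker over BN vanishes at a critical depth, which we compute (Theorem 6).

The information-theoretic tools are classical and are credited in Section 7. The new results are the exact solution of the chain and the depth laws. They show that the noise model alone does not decide what a tracker can do. The update rule changes the exponent of the error, and at sufficient depth no choice of fixed gains and memory improves on BN by a constant factor.

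## 2 The scale recursion of a deep network

Let $\boldsymbol a_{\ell,t}$ be the activations of the whole batch after layer $\ell\in\{1,\dots,L\}$ at step $t\ge1$:
$$\boldsymbol z_{\ell,t}=B_{\ell,t}(\boldsymbol a_{\ell-1,t}),\qquad \boldsymbol a_{\ell,t}=e^{s_{\ell,t}}\boldsymbol z_{\ell,t}.$$
Here $s_{\ell,t}$ is the normalizer's log-scale. Each block is positively homogeneous, meaning $B_{\ell,t}(\lambda\boldsymbol a)=\lambda B_{\ell,t}(\boldsymbol a)$ for $\lambda>0$. This allows bias-free convolutions, ReLU, pooling, exact centering and skip connections within a block, at any width. The sequence of weights is taken as given.

Write $|\boldsymbol a|$ for the geometric mean over channels of the root-mean-square activation. We assume that it is positive and that $|\boldsymbol a_{0,t}|=1$. Put $x_{\ell,t}=\log|\boldsymbol z_{\ell,t}|$ and $y_{\ell,t}=\log|\boldsymbol a_{\ell,t}|$.

**Lemma 1 (Scale recursion).** There are numbers $d_{\ell,t}$, not depending on the log-scales $s$, such that
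$$x_{\ell,t}=y_{\ell-1,t}+d_{\ell,t},\qquad y_{\ell,t}=x_{\ell,t}+s_{\ell,t},\qquad y_{0,t}=0.\tag{1}$$

*Proof.* By homogeneity and induction on $\ell$, the direction $\boldsymbol a_{\ell,t}/|\boldsymbol a_{\ell,t}|$ does not depend on $s$. Take $d_{\ell,t}=\log\big|B_{\ell,t}(\boldsymbol a_{\ell-1,t}/|\boldsymbol a_{\ell-1,t}|)\big|$. □

The recursion involves no linearization. It also governs the per-channel rule $s_t=(1-\alpha)s_{t-1}-\alpha x_t$, which is the tracker of Anonymous (2027) with exact centering, no smoothing and no variance floor. The channel average of $s$ obeys the same rule. The deviations from that average depend only on ratios between channels and can be absorbed into the next block. BN is the case $s_{\ell,t}=-x_{\ell,t}$, so $y_{\ell,t}$ is the layer's departure from BN.

**Drift and noise.** We apply the model of Anonymous (2027) to every block:
$$d_{\ell,t}=W_{\ell,t}+\xi_{\ell,t},\qquad W_{\ell,t}=\sum_{i\le t}w_{\ell,i}.\tag{2}$$
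All $w_{\ell,t}$ and $\xi_{\ell,t}$ are independent centered Gaussians, with variances $q>0$ and $r\ge0$ respectively. The walk $W_{\ell,t}$ is the block's log-amplification on the population, and $\xi_{\ell,t}$ is the batch's deviation from it. Under the current log-scales, the population therefore has log-size
$$\tilde y_{\ell,t}=\sum_{k\le\ell}(W_{k,t}+s_{k,t})=y_{\ell,t}-\sum_{k\le\ell}\xi_{k,t}.$$
We measure the *departure* and the *population error*,
$$V_\ell=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,y_{\ell,t}^2,\qquad P_\ell=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\tilde y_{\ell,t}^2.$$
BN has $V_\ell=0$ and $P_\ell=r\ell$.

**Trackers.** A *tracker* is any family of measurable rules
$$s_{\ell,t}=F_{\ell,t}(x_{\ell,1},\dots,x_{\ell,t},U),$$
where $U$ is a shared random seed independent of $w$ and $\xi$. The rules may depend on $q$, $r$ and $L$ and may use unlimited memory. Each layer sees only its own input.

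A layer is *monotone* if, for every past and seed, the map $x_{\ell,t}\mapsto y_{\ell,t}$ is continuously differentiable with derivative $J_{\ell,t}>0$, and $\mathbb E|\log J_{\ell,t}|<\infty$. Its *slope* and *gain* are
$$c_\ell=\exp\Big(\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\log J_{\ell,t}\Big),\qquad\alpha_\ell=1-c_\ell.$$
Every other layer, BN included, is assigned slope zero and gain one.

This extends the usual meaning of gain. The log-domain average above has gain $\alpha$, and a rule that uses only earlier batches has gain zero. The variance-domain average $\hat v_t=(1-\alpha)\hat v_{t-1}+\alpha e^{2x_t}$, $s_t=-\frac12\log\hat v_t$, also has gain $\alpha$ whenever the departures are finite. Indeed, the product of $J_t=(1-\alpha)\hat v_{t-1}/\hat v_t$ telescopes, and $\mathbb E|s_T|=O(\sqrt T)$ by (1).

## 3 Linear filters are optimal at every depth

For a function $\Phi\ge0$ on $(0,\pi)$, write
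$$\langle\Phi\rangle=\frac1\pi\int_0^\pi\Phi(\omega)\,d\omega,\qquad N(\Phi)=\exp\langle\log\Phi\rangle.$$
The spectra of the drift and of the whole disturbance (2) are
$$\Psi_0(\omega)=\frac{q}{4\sin^2(\omega/2)},\qquad\Psi=\Psi_0+r.$$
Call nonnegative integrable functions $\Phi_1,\dots,\Phi_L$ an *admissible profile* for $c_1,\dots,c_L\ge0$ if, with $\Phi_0=0$,
$$N(\Phi_\ell)\ge c_\ell^2\,N(\Phi_{\ell-1}+\Psi)\qquad(1\le\ell\le L).\tag{3}$$

**Theorem 2 (Exact solution of the chain).** Fix $L$ and $c_1,\dots,c_L\ge0$.

(a) If a tracker has slopes at least $c_\ell$ and finite departures $V_\ell$, then for every $\varepsilon>0$ there is an admissible profile with $\langle\Phi_\ell\rangle\le V_\ell+\varepsilon$ for all $\ell$.

(b) For every admissible profile there is a linear time-invariant tracker with slopes exactly $c_\ell$ and $\mathbb E\,y_{\ell,t}^2\le\langle\Phi_\ell\rangle$ for all $\ell$ and $t$.

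Proofs are in Appendix A. A monotone layer lowers the entropy of its signal by $\log(1/c_\ell)$ per step, whatever it does with the past. Memory can move the error between frequencies, but only the current batch can remove entropy. Each new block adds entropy, and the next lemma bounds that addition from below for an arbitrary incoming signal. We write $h$ for differential entropy.

**Lemma 3 (Entropy added by a block).** Let $Y\in\mathbb R^T$ have finite second moments and finite $h(Y\mid U)$. Let $D$ be a centered Gaussian vector, independent of $(Y,U)$, whose covariance has eigenvalues $\psi_i>0$. There are $\phi_i>0$ with $\sum_i\phi_i\le\mathbb E\|Y\|^2$ such that
$$h(Y\mid U)=\tfrac12\sum_i\log(2\pi e\phi_i),\qquad h(Y+D\mid U)\ge\tfrac12\sum_i\log\big(2\pi e(\phi_i+\psi_i)\big).$$

Thus any signal can be replaced by a Gaussian one that has the same entropy, has no more energy, and passes no more entropy to the next layer.

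## 4 How much of the current batch is necessary

By (3), a layer should choose its error spectrum so that the next block adds little entropy. Define
$$R(v)=\min\big\{\langle\log(1+\Psi/\Phi)\rangle:\ \Phi\ge0,\ \langle\Phi\rangle\le v\big\}.\tag{4}$$
For $0<\delta\le1$, define $R^0_\delta(v)$ in the same way, with $\Psi_0$ in place of $\Psi$ and the objective integrated only over $\omega\le\pi\delta$. Let $\Pi_v$ and $\Pi^0_v$ be the minimizers for $R$ and $R^0_1$.

**Lemma 4 (The optimal spectrum).** The function $R$ is a decreasing bijection of $(0,\infty)$, and $\Pi_v(\Pi_v+\Psi)=\lambda\Psi$ for the $\lambda>0$ that gives $\langle\Pi_v\rangle=v$. For fixed $q$ and $r$,
$$R(v)\sim\frac{q\log^2(v/q)}{\pi^2v}\qquad(v\to\infty).$$
For fixed $\delta$, the same formula holds for $R_\delta^0(v)$ as $v/q\to\infty$, uniformly in $q$. In that limit $\big\langle\sqrt{\Pi^0_v}\big\rangle=o(\sqrt v)$.

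The minimizer is known from source coding (Derpich et al., 2008a). Here it is approximately proportional to $1/\omega$ over a wide band, so a well-designed stack passes $1/f$ noise from layer to layer.

Let $V_L^\star(\alpha)$ be the infimum of $\max_{\ell\le L}V_\ell$ over all trackers whose gains are at most $\alpha$.

**Theorem 5 (The price of a small gain).**

(a) For $0<\alpha<1$, $V_L^\star(\alpha)$ increases as $L\to\infty$ to the unique $v=V^\star_\infty(\alpha)$ with
$$R(v)=-2\log(1-\alpha).$$
One filter, with squared frequency response $\Pi_v/(\Pi_v+\Psi)$, keeps every $V_\ell$ at most $v$ when used in all layers. As $\alpha\to0$,
$$V^\star_\infty(\alpha)\sim\frac{q}{2\pi^2}\,\frac{\log^2(1/\alpha)}{\alpha}.$$

(b) As $L\to\infty$,
$$V_L^\star(0)\sim\frac{q}{2\pi^2}\,\frac{L\log^2L}{\log\log L},$$
and rules that use only earlier batches attain this rate.

So some use of the current batch is necessary for a departure bounded in depth, although an exact solve is not.

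Neither asymptotic formula contains $r$. In fact, their lower bounds hold for any batch noise independent of the drift, even if it is non-Gaussian and correlated across layers and time. To see this, include $\xi$ in the seed and regard $y_{\ell-1,t}+W_{\ell,t}$ as the layer's input. The result is a tracker for the model with $r=0$ that has the same outputs and gains.

## 5 The critical depth

A tracker may depart from BN on purpose, in order to filter out batch noise. We therefore turn to the population error and assume $r>0$. If layer $\ell$ were also told $y_{\ell-1,t}$, it could recover $d_{\ell,t}$ and run a Kalman filter on it. That gives $P_\ell\le\ell\sqrt{qr}$, far below BN's $r\ell$ when the drift is slow. We ask how much of this advantage a local rule can keep.

A tracker has *fixed gains* if
$$s_{\ell,t}=-\alpha_\ell x_{\ell,t}+F_{\ell,t}(x_{\ell,1},\dots,x_{\ell,t-1},U)\tag{5}$$
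for constants $\alpha_\ell\le1$. The memory term is arbitrary. The class contains BN, log-domain moving averages, steady-state Kalman filters, and fixed mixtures of the current log-statistic with a learned predictor.

Let $P_L^\star$ be the infimum of $\max_{\ell\le L}P_\ell$ over this class. Then $\Delta=\sup_L\,(L-P_L^\star/r)$ is the largest possible saving over BN, counted in layers of batch noise.

**Theorem 6 (Critical depth).**

(a) For all $q,r>0$, $\Delta$ is finite. Hence $P_L^\star=rL-O(1)$ as $L\to\infty$. As $r/q\to\infty$,
$$\log\Delta\sim2\pi\sqrt{r/q}.$$

(b) If $r/q\to\infty$ and $\sqrt{q/r}\,\log L\to\pi\theta$ with $0<\theta<\infty$, then $P_L^\star/(rL)\to f(\theta)$, where
$$f(\theta)=\begin{cases}\dfrac{\theta}{\theta+e^{-(\pi/2+\varphi)\tan\varphi}},&\theta=2\sin\varphi,\ \ 0<\varphi<\pi/2,\\[3mm]1,&\theta\ge2.\end{cases}$$

The mechanism is a conflict between two tasks. To leave batch noise out of its log-scales, the stack must let that noise pass through many layers, which requires gains of order $1/L$. By Theorem 5, such gains let the drift build a departure of nearly $qL\log^2L$. The logarithms eventually outweigh BN's $rL$, however small $q$ is.

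The single-layer Kalman gain is asymptotic to $\sqrt{q/r}$. The logarithm of the critical depth is therefore $2\pi$ divided by that gain. Well below this depth, the best tracker removes most of BN's error, since $f(\theta)\sim\theta$ as $\theta\to0$.

## 6 Standard rules, and one that escapes

The usual rules fall well short of these optima.

**Proposition 7 (Moving averages and Kalman filters).**

(a) If every layer uses $s_t=(1-\alpha)s_{t-1}-\alpha x_t$ with $s_0=0$, then $\sup_\ell V_\ell\sim q/(2\alpha^{3/2})$ as $\alpha\to0$.

(b) If that average, with $0<\alpha<1$, is applied before it is updated, then $V_L^{1/L}\to(1-\alpha/2)^{-2}$.

(c) If $r>0$ and each layer runs the steady-state Kalman filter for the noise it actually receives, then $\ell-P_\ell/r$ increases to $r/q$, and the gains tend to $q/(q+r)$.

Exponential averaging thus has exponent $3/2$ where the optimum has exponent one, up to logarithms. When delayed, it grows exponentially with depth where the optimum is nearly linear. Even with the correct noise model, a stack of Kalman filters saves only $r/q$ layers of noise, while the best fixed gains save a number exponential in $\sqrt{r/q}$.

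The restriction to fixed gains in Theorem 6 cannot be dropped.

**Proposition 8 (Intermittent BN).** Let $0<q\le r$ and $k=\lceil(r/q)^{1/3}\rceil$. On every $k$-th step, let all layers apply BN and feed their inputs to a Kalman filter for $W_{\ell,t}$. On the other steps, let each layer set $s_{\ell,t}$ to minus its latest estimate. Then, at every depth,
$$P_\ell\le5\,(q/r)^{1/3}\,r\ell.$$

A synchronized BN step erases the upstream error and gives every layer a direct measurement of its own block. Occasional exact steps can therefore achieve what no constant compromise between BN and averaging can.

## 7 Related work

**Normalizers with memory.** The closest work is Anonymous (2027), from which we take the questions and the single-layer model. Its cascade theorem concerns transients with frozen weights and is consistent with our results under persistent drift. Chiley et al. (2019) observed that errors in running statistics can make activations grow exponentially with depth, and added a per-example rescaling to prevent it. Ma & Klabjan (2024) prove convergence with diminishing gains. Kalman Normalization shares statistics between layers (Wang et al., 2018), so it is not local in our sense. These works study particular rules and do not optimize over all of them.

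**Chains of controllers.** Proposition 7(b) is a form of string instability (Seiler et al., 2004). For vehicle platoons, Farnam & Sarlette (2018) prove worst-case impossibility for identical nonlinear controllers, and Pates (2024) shows that different linear controllers can avoid exponential amplification. Bamieh et al. (2012) and Vargas et al. (2024) compute variances for homogeneous linear designs. Their dynamics differ from (1). Theorem 2 allows nonlinearity and heterogeneity together and gives the exact optimum. In other decentralized Gaussian problems, linear controllers can lose an unbounded factor (Park & Sahai, 2013).

**Entropy methods.** Conservation of entropy in a causal loop is the information-theoretic form of Bode's integral (Martins & Dahleh, 2008; Fang & Zhu, 2020). Lemma 3 uses the conditional entropy-power argument of Bergmans (1974) and is closely related to the extremal inequality of Liu & Viswanath (2007). Formula (4) is twice the rate–distortion formula for source-uncorrelated distortion (Derpich et al., 2008a). The frequency response in Theorem 5(a) appears, up to a constant, as a noise-shaping filter for a single quantizer (Derpich et al., 2008b).

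## 8 Limitations and conclusion

**Limitations.** Our results concern the overall scale under model (2). They do not treat tracked means, additive biases, skip connections that bypass a normalizer, or feedback from the normalizer to the weights. A per-example normalization resets the chain and lies outside the model. Nonmonotone rules count as gain one, so Theorem 5 does not constrain them. These include hard clipping and the adaptive rule of Anonymous (2027). The optimal filters may need unbounded memory, and for slow drift the critical depth far exceeds practical depths. We report no experiments and make no claim about test accuracy.

**Conclusion.** In this model, deep scale tracking has an exact solution. The current batch is needed to remove the entropy that each block adds, and the best use of memory is to shape the remaining error into $1/f$ noise. Among fixed-gain trackers, BN's population error is optimal up to a constant independent of depth. Improving on it by a constant factor at all depths requires gains that vary or layers that communicate.

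## References

Anonymous. Normalization as control: Batch normalization is the deadbeat corner of a Kalman-tuned family. Under review at ICLR, 2027.

B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Trans. Automatic Control*, 57(9), 2012.

P. Bergmans. A simple converse for broadcast channels with additive white Gaussian noise. *IEEE Trans. Information Theory*, 20(2), 1974.

V. Chiley et al. Online Normalization for training neural networks. In *NeurIPS*, 2019.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

M. S. Derpich, J. Østergaard, and G. C. Goodwin. The quadratic Gaussian rate-distortion function for source uncorrelated distortions. In *Data Compression Conference*, 2008a.

M. S. Derpich, J. Østergaard, and D. E. Quevedo. Achieving the quadratic Gaussian rate-distortion function for source uncorrelated distortions. arXiv:0801.1718, 2008b.

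P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

S. Fang and Q. Zhu. Fundamental limits of controlled stochastic dynamical systems: An information-theoretic approach. arXiv:2012.12174, 2020.

A. Farnam and A. Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858, 2018.

S. Ioffe. Batch Renormalization: Towards reducing minibatch dependence in batch-normalized models. In *NIPS*, 2017.

S. Ioffe and C. Szegedy. Batch Normalization: Accelerating deep network training by reducing internal covariate shift. In *ICML*, 2015.

T. Liu and P. Viswanath. An extremal inequality motivated by multiterminal information-theoretic problems. *IEEE Trans. Information Theory*, 53(5), 2007.

Y. Ma and D. Klabjan. Diminishing batch normalization. *IEEE Trans. Neural Networks and Learning Systems*, 35(5), 2024.

N. C. Martins and M. A. Dahleh. Feedback control in the presence of noisy channels: "Bode-like" fundamental limitations of performance. *IEEE Trans. Automatic Control*, 53(7), 2008.

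S. Y. Park and A. Sahai. An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part I, fast dynamics. arXiv:1308.5044, 2013.

R. Pates. Exploiting heterogeneity in the decentralised control of platoons. arXiv:2406.07271, 2024.

P. Seiler, A. Pant, and K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Trans. Automatic Control*, 49(10), 2004.

S. Shen, Z. Yao, A. Gholami, M. W. Mahoney, and K. Keutzer. PowerNorm: Rethinking batch normalization in Transformers. In *ICML*, 2020.

F. J. Vargas, M. A. Gordon, A. A. Peters, and A. I. Maass. On stochastic string stability with applications to platooning over additive noise channels. arXiv:2403.05718, 2024.

G. Wang, J. Peng, P. Luo, X. Wang, and L. Lin. Kalman Normalization: Normalizing internal representations across network layers. In *NeurIPS*, 2018.

H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 6(1), 1968.

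J. Yan, R. Wan, X. Zhang, W. Zhang, Y. Wei, and J. Sun. Towards stabilizing batch statistics in backward propagation of Batch Normalization. In *ICLR*, 2020.

H. Yong, J. Huang, D. Meng, X. Hua, and L. Zhang. Momentum Batch Normalization for deep learning with small batch size. In *ECCV*, 2020.

## Appendix A: Proofs

Put $\sigma^2=N(\Psi)\in(0,\infty)$. We repeatedly use
$$N(\Phi)\le\langle\Phi\rangle,\qquad N(\Phi+\Phi')\ge N(\Phi)+N(\Phi').\tag{6}$$
The first is Jensen's inequality. The second follows by applying the first to $\Phi/(\Phi+\Phi')$ and $\Phi'/(\Phi+\Phi')$ and adding.

### A.1 Proof of Lemma 3

Rotate coordinates so that the $D_i$ are independent with variances $\psi_i$. Define $\phi_i$ by
$$h(Y_i\mid Y_{<i},U)=\tfrac12\log(2\pi e\phi_i).$$
The Gaussian maximum-entropy bound gives $\phi_i\le\mathbb EY_i^2$. The chain rule gives the formula for $h(Y\mid U)$, whose finiteness implies $\phi_i>0$. Since conditioning reduces entropy,
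$$h(Y+D\mid U)\ge\sum_ih(Y_i+D_i\mid Y_{<i},D_{<i},U)=\sum_ih(Y_i+D_i\mid Y_{<i},U).$$

The entropy-power inequality states that $e^{2h(A+D_i)}\ge e^{2h(A)}+2\pi e\psi_i$ for a real variable $A$ with a density and finite variance, independent of $D_i$ (Cover & Thomas, 2006, Chapter 17). Apply it given each value of $(Y_{<i},U)$. Then average, using the convexity of $a\mapsto\frac12\log(e^{2a}+2\pi e\psi_i)$. The $i$-th term is at least $\frac12\log(2\pi e(\phi_i+\psi_i))$. □

### A.2 Proof of Theorem 2

**Part (a).** Fix $\eta>0$. Let $X_\ell,Y_\ell,D_\ell\in\mathbb R^T$ collect the first $T$ values of $x_\ell,y_\ell,d_\ell$. They have finite second moments, and $D_\ell$ is independent of $(Y_{\ell-1},U)$. Write $\mathcal N(X)=e^{2h(X\mid U)/T}/(2\pi e)$.

The covariance of $D_\ell$ is $rI+q(\min\{i,j\})_{i,j\le T}$, with eigenvalues
$$\psi_i=\Psi\Big(\frac{(2i-1)\pi}{2T+1}\Big).$$
Let $\Psi_T$ equal $\psi_i$ on the cell $((i-1)\pi/T,\,i\pi/T]$. Then $\Psi_T\to\Psi$ pointwise and $\Psi_T\ge\Psi(\pi)$. Dominated convergence gives $\langle\log_+(\Psi/\Psi_T)\rangle\to0$. Hence, for large $T$ and every $\Phi\ge0$,
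$$N(\Phi+\Psi_T)\ge e^{-\eta}N(\Phi+\Psi).\tag{7}$$

Each $h(X_\ell\mid U)$ is finite, since it is at least $h(D_\ell)$ and $X_\ell$ has finite second moments. Suppose $c_\ell>0$, so that layer $\ell$ is monotone. Given $U$, its past inputs and past outputs determine each other. The chain rule and a one-dimensional change of variables at each step give
$$h(Y_\ell\mid U)=h(X_\ell\mid U)+\sum_{t\le T}\mathbb E\log J_{\ell,t}.$$
Thus $h(Y_\ell\mid U)$ is finite and, for large $T$,
$$\mathcal N(Y_\ell)\ge e^{-\eta}c_\ell^2\,\mathcal N(X_\ell).\tag{8}$$

Apply Lemma 3 to $Y_\ell$ and $D_{\ell+1}$, adding an independent block $L+1$ if necessary. Let $\Phi_\ell$ equal $\phi_i$ on the $i$-th cell. For large $T$ we get $N(\Phi_\ell)=\mathcal N(Y_\ell)$ and
$$\langle\Phi_\ell\rangle\le V_\ell+\eta,\qquad\mathcal N(X_{\ell+1})\ge N(\Phi_\ell+\Psi_T).\tag{9}$$
If $c_\ell=0$ or $\ell=0$, take $\Phi_\ell=0$. Then (9) still holds, because $h(X_{\ell+1}\mid U)\ge h(D_{\ell+1})$.

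Combining (7)–(9) gives $N(\Phi_\ell)\ge e^{-2\eta}c_\ell^2N(\Phi_{\ell-1}+\Psi)$ for every $\ell$. The profile $e^{2\ell\eta}\Phi_\ell$ is therefore admissible. Its means are at most $e^{2L\eta}(V_\ell+\eta)$, and $\eta$ is arbitrary.

**Part (b).** For $\ell=1,\dots,L$ in order, multiply $\Phi_\ell$ by a constant in $[0,1]$ so that (3) is an equality, choosing zero when $c_\ell=0$. Each such change only relaxes the next constraint.

If $c_\ell=0$, put $H_\ell=0$. Otherwise $\log(\Phi_\ell/(\Phi_{\ell-1}+\Psi))$ is integrable. Extend it evenly, and let $H_\ell$ be the outer function on the unit disc with $H_\ell(0)>0$ and
$$|H_\ell(e^{i\omega})|^2=\frac{\Phi_\ell}{\Phi_{\ell-1}+\Psi}.$$
Its Taylor coefficients are real, and $H_\ell(0)^2=N(|H_\ell|^2)=c_\ell^2$.

Let $\zeta$ denote the one-step delay, and set $y_\ell=H_\ell(\zeta)x_\ell$ with zero initial conditions. This is a tracker of the form (5) with slope $c_\ell$, and
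$$y_\ell=\sum_{k\le\ell}H_\ell\cdots H_k\Big(\frac{w_k}{1-\zeta}+\xi_k\Big).$$
Products and quotients of outer functions are outer, and $1-\zeta$ is outer. An outer function with square-integrable boundary modulus lies in $H^2$, where Parseval's identity holds (Duren, 1970, Chapter 2). By induction, $\Psi\sum_{k\le\ell}|H_\ell\cdots H_k|^2=\Phi_\ell$, which is integrable. Therefore
$$\mathbb E\,y_{\ell,t}^2\ \uparrow\ \Big\langle\Psi\sum_{k\le\ell}|H_\ell\cdots H_k|^2\Big\rangle\qquad(t\to\infty),\tag{10}$$
and the limit equals $\langle\Phi_\ell\rangle$. □

### A.3 Proof of Lemma 4

At each frequency, the strictly convex function $\log(1+\Psi/\Phi)+\Phi/\lambda$ is minimized when $\Phi(\Phi+\Psi)=\lambda\Psi$. With $\kappa=\sqrt{\Psi/(4\lambda)}$, the minimizer satisfies
$$\log(1+\Psi/\Phi)=2\operatorname{arsinh}\kappa,\qquad\Phi/\lambda=1-e^{-2\operatorname{arsinh}\kappa}.\tag{11}$$
As $\lambda$ increases from $0$ to $\infty$, the mean $v=\langle\Phi\rangle$ increases continuously from $0$ to $\infty$, and the objective decreases from $\infty$ to $0$. This proves the first claims. The same argument applies on the band $\omega\le\pi\delta$, with $\Phi=0$ outside it, and with $\Psi_0$ in place of $\Psi$.

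Both right sides in (11) equal $2\kappa+O(\kappa^2)$ and lie between $0$ and $2\log(1+2\kappa)$. Also $\sqrt\Psi=\sqrt q/\omega+O(1)$. Split the integrals at $\omega=\lambda^{-1/2}$. The lower range and the $O(\kappa^2)$ error on the upper range each contribute $O(\lambda^{-1/2})$. So, for fixed $\delta$, both the objective and $v/\lambda$ equal
$$\frac{\sqrt q\,\log\lambda}{2\pi\sqrt\lambda}+O(\lambda^{-1/2}).$$
Hence $\log\lambda\sim2\log v$, and the product of $v$ and the objective is asymptotic to $q\log^2v/\pi^2$.

Next, $\Pi_v^0\le\sqrt{\lambda\Psi_0}$ and $\Psi_0^{1/4}$ is integrable. Thus $\big\langle\sqrt{\Pi_v^0}\big\rangle=O(\lambda^{1/4})=o(\sqrt v)$. Uniformity in $q$ holds because $R^0_\delta(v)$ and $\Pi_v^0/q$ depend on $(v,q)$ only through $v/q$. □

### A.4 Proof of Theorem 5

By Theorem 2, $V_L^\star(\alpha)$ is the infimum of $\max_\ell\langle\Phi_\ell\rangle$ over admissible profiles with all $c_\ell=c=1-\alpha$. If such a profile has all means at most $v$, then (3), (4) and (6) give
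$$c^2\sigma^2\le N(\Phi_\ell)\le v,\qquad N(\Phi_{\ell+1})\ge c^2e^{R(v)}N(\Phi_\ell).\tag{12}$$

**Part (a).** If (12) can be met for every $L$, then $R(v)\le-2\log c$. Conversely, suppose equality holds. Let $H$ be the outer function with $H(0)>0$ and $|H|^2=\Pi_v/(\Pi_v+\Psi)$, so that $H(0)=c$. If every layer uses $H$, then (10) gives $V_\ell=\langle\Pi_v(1-|H|^{2\ell})\rangle\le v$. This identifies the limit, and Lemma 4 gives its asymptotics.

**Part (b), lower bound.** Let $c=1$ and write $R=R(v)$. By (3) and (6), $N(\Phi_\ell)\ge\ell\sigma^2$. Put $k=\lceil1/R\rceil$. If $L\ge k$, then (12) gives $v\ge(\sigma^2/R)e^{(L-k)R}$. Since $vR\sim q\log^2v/\pi^2$, for large $v$ we have
$$L\le k+\frac{\log(vR/\sigma^2)}{R}=(1+o(1))\,\frac{2\pi^2v\log\log v}{q\log^2v}.\tag{13}$$

**Part (b), upper bound.** Fix $\varepsilon\in(0,1)$. Let $\Phi_\ell=\Pi_v$ on $(0,\pi\varepsilon]$ and $\Phi_\ell=n_\ell$ elsewhere, where
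$$n_1=\frac{\Psi(\pi\varepsilon)}{\varepsilon R},\qquad n_{\ell+1}=n_\ell\exp\Big(\frac{1+\varepsilon}{1-\varepsilon}R\Big).$$
For large $v$ we have $N(\Phi_1)\ge\sigma^2$, because $n_1$ and $\inf\Pi_v$ tend to infinity. Moreover,
$$\log\frac{N(\Phi_\ell+\Psi)}{N(\Phi_\ell)}\le R+\frac{\Psi(\pi\varepsilon)}{n_\ell}\le(1+\varepsilon)R=\log\frac{N(\Phi_{\ell+1})}{N(\Phi_\ell)}.$$
So the profile is admissible. Its means are at most $(1+\varepsilon)v$ as long as $n_\ell\le\varepsilon v$. This holds for at least
$$\frac{1-\varepsilon}{(1+\varepsilon)R}\log\frac{\varepsilon^2vR}{\Psi(\pi\varepsilon)}$$
layers, which matches (13) asymptotically up to the factor $(1-\varepsilon)/(1+\varepsilon)$. Invert the two estimates and let $\varepsilon\to0$. The filters of Theorem 2(b) have $H_\ell(0)=1$, so they do not use the current batch. □

### A.5 Proof of Theorem 6

Divide all signals by $\sqrt r$, so that $r=1$ and $q$ stands for $q/r$.

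**Step 1: reduction to profiles.** Under (5), $y_{\ell,t}$ equals $\sum_{k\le\ell}c_k\cdots c_\ell\,\xi_{k,t}$ plus a term independent of the batch noise at time $t$. Therefore
$$P_\ell=V_\ell-2K_\ell+\ell,\qquad K_0=0,\quad K_\ell=c_\ell(K_{\ell-1}+1).\tag{14}$$
By Theorem 2, $P_L^\star$ is the infimum of the *cost*
$$\max_{\ell\le L}\big(\langle\Phi_\ell\rangle-2K_\ell+\ell\big)$$
over all $c_\ell\ge0$ and all admissible profiles.

**Step 2: a scalar recursion.** Take a profile of cost at most $P$. Put $G_\ell=K_\ell^2/N(\Phi_\ell)$, with $G_\ell=0$ when $K_\ell=0$. By (6), $K_\ell\le\sqrt{G_\ell}\,\langle\sqrt{\Phi_\ell}\rangle$, so
$$0\le\Big\langle\big(\sqrt{\Phi_\ell}-\sqrt{G_\ell}\big)^2\Big\rangle\le P-\ell+G_\ell.\tag{15}$$
By (3), (6) and Cauchy–Schwarz,
$$G_{\ell+1}\le\frac{(K_\ell+1)^2}{N(\Phi_\ell+\Psi_0)+1}\le1+\frac{K_\ell^2}{N(\Phi_\ell+\Psi_0)}.$$
In particular $G_1\le1$. The triangle inequality and (15) give
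$$\langle\Phi_\ell\mathbf 1_{\omega\le\pi\delta}\rangle^{1/2}\le\sqrt{P-\ell+G_\ell}+\sqrt{\delta G_\ell}.$$
Thus, for every $\delta\in(0,1]$,
$$G_{\ell+1}\le1+G_\ell\exp\Big\{-R^0_\delta\Big(\big(\sqrt{P-\ell+G_\ell}+\sqrt{\delta G_\ell}\big)^2\Big)\Big\}.\tag{16}$$

**Step 3: the saving is bounded.** Suppose $P\le L$, and put $m=(\sqrt2+\sqrt\delta)^2$. By Lemma 4,
$$g\big(1-e^{-R_\delta^0(mg)}\big)\sim\frac{q\log^2(g/q)}{\pi^2m}\qquad(g/q\to\infty).$$
Choose $A\ge1$ so that the left side is at least $2$ for all $g\ge A$.

We claim that $G_\ell\le A+L-\ell$. This holds for $\ell=1$. If $G_\ell\le g:=A+L-\ell$, then $P-\ell+G_\ell\le2g$, and (16) gives
$$G_{\ell+1}\le1+ge^{-R_\delta^0(mg)}\le g-1.$$
Hence $G_L\le A$, and (15) gives $P\ge L-A$. So $\Delta\le A<\infty$.

For small $q$ we may take $A=\exp\big((1+\delta)\pi\sqrt{2m/q}\big)$. Letting $q\to0$ and then $\delta\to0$ gives $\limsup\sqrt q\log\Delta\le2\pi$.

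**Step 4: the limiting equation.** For $0<\theta<2$ and $p>0$, consider
$$g'(u)=1-\theta^2\frac{g(u)}{v(u)},\qquad v(u)=p-u+g(u),\qquad g(0)=0.\tag{17}$$
The time change $du=v\,d\tau$ turns this into the linear system $\dot v=-\theta^2g$, $\dot g=v-\theta^2g$. With $\theta=2\sin\varphi$ and $a=\theta\tau\cos\varphi$, its solution is
$$v=pe^{-a\tan\varphi}\,\frac{\cos(a-\varphi)}{\cos\varphi},\qquad g=pe^{-a\tan\varphi}\,\frac{\sin a}{\theta\cos\varphi}.$$
Thus $g\ge0$ and $v$ decreases until it vanishes at $a=\pi/2+\varphi$. At that moment $u=p+g=p/f(\theta)$.

In the next two steps $q\to0$ and $\sqrt q\log L\to\pi\theta$. All $o(1)$ terms are uniform in $\ell$, and $g$ and $v$ are evaluated at $u=\ell/L$.

**Step 5: lower bound in (b).** Suppose that, along a subsequence, some profiles have cost at most $P=pL$ with $0<p<f(\theta)$. Since $f(2^-)=1$, we can choose $\theta'\le\theta$ and $p'$ with $\theta'<2$ and $p<p'<f(\theta')$.

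Let $(g,v)$ solve (17) with parameters $(\theta',p')$, and put $\eta=(p'-p)/4$. By Step 4 there is $u_1<1$ with $v(u_1)=2\eta$ and $v\ge2\eta$ on $[0,u_1]$. Put $E_\ell=(G_\ell-Lg)_+$, so that $E_1\le1$.

If $\ell\le u_1L$ and $E_\ell\le\eta L$, then (15) gives
$$0\le P-\ell+G_\ell\le L(v-3\eta).\tag{18}$$
The functions $g$ and $v$ are bounded. So, for a small fixed $\delta$, the argument of $R^0_\delta$ in (16) is then at most $Lv$. Lemma 4 gives $R^0_\delta(Lv)=(\theta^2+o(1))/(Lv)$, and therefore
$$G_{\ell+1}\le Lg+1-\theta^2g/v+E_\ell+o(1).$$
On the other hand, $Lg((\ell+1)/L)=Lg+1-\theta'^2g/v+o(1)$. Hence $E_{\ell+1}\le E_\ell+o(1)$.

By induction, $E_\ell=o(L)$ and (18) holds up to $\ell=\lfloor u_1L\rfloor$. There $v\to2\eta$, which contradicts (18).

**Step 6: upper bound in (b).** For $\theta\ge2$, use BN. Let $\theta<2$ and $p>f(\theta)$. By Step 4, the solution of (17) has $v>0$ on $[0,1]$. By continuous dependence, the same is true for small $\varepsilon\in(0,\frac12)$ of the solution of
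$$g'=1-\varepsilon-\theta^2g/v,\qquad v=p-u+g,\qquad g(0)=0.$$
This $g$ is positive on $(0,1]$, since $g'>0$ wherever $g=0$.

Put $M=\max\{2,4\theta^2/\varepsilon\}$ and $K_0=0$. For $\ell\ge1$ define
$$G_\ell=Lg,\qquad v_\ell=\min\{Lv,\,MG_\ell\},\qquad\Phi_\ell=G_\ell+\Pi^0_{v_\ell},$$
$$K_\ell=\sqrt{G_\ell N(\Phi_\ell)},\qquad c_\ell=K_\ell/(K_{\ell-1}+1).$$
Since $K_\ell\ge G_\ell$, the cost is at most $\max_\ell(v_\ell-G_\ell+\ell)\le pL$. It remains to check admissibility, which reads
$$G_{\ell+1}\le\frac{(K_\ell+1)^2}{N(\Phi_\ell+\Psi)}.\tag{19}$$
For $\ell=0$ this holds for small $q$, because $G_1\le1-\varepsilon$ and $N(\Psi)\to1$.

Now let $\ell\ge1$. For large $L$ we have $G_\ell\ge\frac12$ and $1\le v_\ell\le pL$, so $v_\ell/q\to\infty$ uniformly. Lemma 4 and the inequality $\log(1+x)\le\sqrt x$ give
$$R_1^0(v_\ell)\le\frac{\theta^2+o(1)}{v_\ell},\qquad0\le\log\frac{N(\Phi_\ell)}{G_\ell}\le\frac{\big\langle\sqrt{\Pi^0_{v_\ell}}\big\rangle}{\sqrt{G_\ell}}=o(1).$$
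Put $b=\sqrt{G_\ell/N(\Phi_\ell)}=1-o(1)$. Since $1+\Psi/\Phi_\ell\le(1+1/G_\ell)(1+\Psi_0/\Pi^0_{v_\ell})$, the right side of (19) is at least
$$\frac{(G_\ell+b)^2}{G_\ell+1}\,e^{-R_1^0(v_\ell)}\ \ge\ G_\ell+2b-1-(G_\ell+1)R_1^0(v_\ell).$$
Also $(G_\ell+1)/v_\ell\le g/v+3/M+o(1)$. The last display is therefore at least
$$G_\ell+1-\theta^2g/v-\tfrac34\varepsilon-o(1).$$
For small $q$ this exceeds $G_{\ell+1}=G_\ell+1-\varepsilon-\theta^2g/v+o(1)$. This proves (19), and hence (b).

Finally, for $\theta<2$ and $L=\lceil e^{\pi\theta/\sqrt q}\rceil$, part (b) gives $\Delta\ge(1-f(\theta)-o(1))L$. Letting $\theta\uparrow2$ gives $\liminf\sqrt q\log\Delta\ge2\pi$. Together with Step 3, this proves (a). □

### A.6 Proof of Proposition 7

Put $c=1-\alpha$ and $\chi=4\sin^2(\omega/2)$. The moving average has the outer transfer function $H=c(1-\zeta)/(1-c\zeta)$, with $|H|^2=c^2\chi/(\alpha^2+c\chi)$.

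(a) By (10),
$$\sup_\ell V_\ell=\Big\langle\frac{c^2(q+r\chi)}{\alpha(\alpha+c\chi)}\Big\rangle=\frac{c^2q}{\alpha\sqrt{\alpha(\alpha+4c)}}+O(r/\alpha).$$

(b) The delayed rule has transfer function $H/c$. Its modulus is continuous, with maximum $(1-\alpha/2)^{-1}>1$ at $\omega=\pi$. The claim follows from (10).

(c) Suppose layer $\ell-1$ has a constant output spectrum $n_{\ell-1}$, with $n_0=0$. In steady state, layer $\ell$ sees a random walk in white noise of variance $m=n_{\ell-1}+r$. Its Kalman gain solves $q=m\alpha_\ell^2/c_\ell$, and its output spectrum is the constant $n_\ell=c_\ell m$.

This is the recursion for $K_\ell$ in (14), with $r$ restored, so $P_\ell=r\ell-n_\ell$. Also
$$n_\ell+\sqrt{qn_\ell}=n_{\ell-1}+r.$$
Hence $n_\ell$ increases to $r^2/q$, and $\alpha_\ell=1-n_\ell/m$ tends to $q/(q+r)$. □

### A.7 Proof of Proposition 8

On a BN step, $y_{\ell-1,t}=0$. So layer $\ell$ observes $d_{\ell,t}$, and $\mathbb E\,\tilde y_{\ell,t}^2=r\ell$.

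Each layer's filter sees a walk with step variance $kq$ in noise of variance $r$. Its posterior variance converges to the positive root of $S^2+kqS=kqr$, which is at most $\sqrt{kqr}$. Between BN steps, the variance of the estimation error grows by at most $kq$. On those steps $\tilde y_{\ell,t}$ is a sum of $\ell$ such errors, which are independent and centered. Since $(r/q)^{1/3}\le k\le2(r/q)^{1/3}$ and $q\le r$,
$$P_\ell\le\ell\Big(\frac rk+\sqrt{kqr}+kq\Big)\le(3+\sqrt2)\,(q/r)^{1/3}\,r\ell.\qquad\square$$
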